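# Second-Order Expansions and Normal Limits for the Degrees of Freedom of Local Polynomial Smoothers

Claude

*Autonomous unpublished manuscript*

The degrees of freedom (DF) of a local polynomial smoother with bandwidth $h$ are known to equal a constant times $1/h$, up to a factor $1+o_P(1)$. The corrections used in practice have been fitted numerically. This article derives the corrections and the sampling distribution. It assumes a positive Lipschitz design density on a compact interval, a symmetric Lipschitz kernel that is compactly supported and positive at 0, and $h\to0$, $nh\to\infty$. The mean DF then contains an explicit boundary constant and an explicit multiple of $1/(nh^2)$. The variance is the sum of a boundary term in $1/(nh)$ and an interior term in $1/(n^2h^3)$, up to a smaller error. The trace of the smoother matrix is asymptotically normal, and a nonrandom formula can approximate it to within $o_P(1)$ if and only if $n^2h^3\to\infty$. The same holds for the other two usual definitions of DF under a condition that standard kernels satisfy. Under moment assumptions, the expansions and normal limits extend to varying-coefficient models with a multivariate index in a smooth domain. Fixed designs are also treated.

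KEY WORDS: Boundary effect; Degenerate U-statistic; Generalized cross-validation; Smoother matrix; Varying-coefficient model.

## 1. INTRODUCTION

The complexity of a linear smoother with matrix $\mathbf S$ is usually measured by $\mathrm{tr}(\mathbf S)$, $\mathrm{tr}(\mathbf S^T\mathbf S)$, or $\mathrm{tr}(2\mathbf S-\mathbf S^T\mathbf S)$ (Hastie and Tibshirani 1990). These degrees of freedom (DFs) enter generalized cross-validation, variance estimation, and the reference distributions of goodness-of-fit tests. A formula that replaces them is most useful when its error is known.

For local polynomial regression on a support $\Omega$, Zhang (2003, thms. 1 and 3) showed that each DF equals $\kappa|\Omega|h^{-1}\{1+o_P(1)\}$ for a kernel constant $\kappa$. In a varying-coefficient model with $d$ coefficients, the value is $d$ times as large. Huang and Chen (2008) gave a formula of the same order for an integrated version of the smoother matrix. McCloud and Parmeter (2021) obtained leading-order expressions for multivariate predictors, including discrete and irrelevant ones.

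An error $o_P(1/h)$ may be unbounded. The refined expressions (A.9) and (A.17) of Zhang (2003) also retain an unspecified factor $1+o_P(1)$. For applications, that article therefore added an intercept and a slope correction, fitted by least squares, and examined variability by simulation. To the author's knowledge, neither the next terms nor the limiting distribution have been derived.

This article improves the first-order theorem in three respects. The first two use its design, kernel, and bandwidth assumptions, with an interval as support and with $K(0)>0$ made explicit.

1. The mean of each DF is expanded to three terms, with remainder $O(h+n^{-2}h^{-3})$. The second term is the limiting intercept. The third is caused by the randomness of the design.

2. The asymptotic variance is found, and its dominant part changes at $nh^2\asymp1$. A normal limit with a rate follows under a kernel condition that always holds for $\mathrm{tr}(\mathbf S)$. It gives the exact range of bandwidths over which any nonrandom formula can have error $o_P(1)$.

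3. The expansions and normal limit extend to varying-coefficient models whose index ranges over a smooth domain in $\mathbb R^r$, under moment conditions on the regressors. The third term then depends on their kurtosis and need not be proportional to $d$.

The main observation is that the DFs do not change when the empirical design measure is multiplied by a constant. The linear term of a von Mises (1947) expansion therefore cancels to leading order away from the boundary, whatever the design density. A similar degeneracy is known for subgraph counts of geometric graphs with uniformly distributed points (Bhattacharya and Ghosh 1992). Hirsch, Nam, and Otto (2026) proved normal limits for spectral traces of such graphs at bounded mean degree, where the variance has order at most $n$.

The tools used here are classical. They are the boundary moment matrices of Ruppert and Wand (1994) and Fan and Gijbels (1996), the inequality of Efron and Stein (1981), and Hall's (1984) martingale treatment of degenerate U-statistics.

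Section 2 treats nonparametric regression, and Section 3 treats varying-coefficient models. Section 4 gives a consequence for testing. Section 5 compares the formulas with published simulations, and Section 6 notes their limitations. Conditions and proofs are in the Appendix.

## 2. NONPARAMETRIC REGRESSION MODEL

### 2.1 The Smoother Matrix and Kernel Constants

Consider the model $Y=m(U)+\varepsilon$, observed at design points $U_1,\dots,U_n$ with density $f$ on $\Omega\subset\mathbb R^r$. The theorems of this section have $r=1$, but the constants are defined for general $r$.

Let $z(t)$ be the vector of monomials in $t\in\mathbb R^r$ of total degree at most $p$, and put $e=z(0)$. For a kernel $K$, set
$$t_{ij}=(U_j-U_i)/h,\qquad Z_{ij}=z(t_{ij}),\qquad G_i=\sum_jK(t_{ij})Z_{ij}Z_{ij}^T.$$
The local polynomial smoother matrix has entries
$$\mathbf S_h(i,j)=K(t_{ij})Z_{ii}^TG_i^+Z_{ij},\tag{1}$$
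where $+$ denotes the Moore–Penrose inverse. Because $K(0)>0$, all solutions of the $i$th local least squares problem give the same fitted value at $U_i$, even when $G_i$ is singular.

For fixed real $\alpha_1,\alpha_2$, let
$$T=\alpha_1\mathrm{tr}(\mathbf S_h)+\alpha_2\mathrm{tr}(\mathbf S_h^T\mathbf S_h).\tag{2}$$
The three DFs correspond to $(\alpha_1,\alpha_2)=(1,0)$, $(0,1)$, and $(2,-1)$.

For a unit vector $\nu$ and $y\ge0$, define the pairs of matrices
$$a(t)=\big(K(t)z(t)z(t)^T,\ K^2(t)z(t)z(t)^T\big),$$
$$s=\int a(t)\,dt=(S,S^*),\qquad s_{\nu,y}=\int_{t\cdot\nu\ge-y}a(t)\,dt.$$
For a pair $(B,B^*)$ with $B$ positive definite, let
$$\gamma(B,B^*)=\alpha_1K(0)\,e^TB^{-1}e+\alpha_2\,e^TB^{-1}B^*B^{-1}e.$$
Write $\gamma'(\cdot)[\cdot]$ and $\gamma''(\cdot)[\cdot,\cdot]$ for its first two derivatives. The results involve the following kernel quantities:
$$\kappa=\gamma(s),\qquad b_\nu=\int_0^1\{\gamma(s_{\nu,y})-\kappa\}\,dy,\qquad \lambda=-\int t_1^2\,\gamma'(s)[a(t)]\,dt,\tag{3}$$
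$$\phi_\nu(y)=\gamma(s_{\nu,y})+\int_{t\cdot\nu\le y}\gamma'(s_{\nu,\,y-t\cdot\nu})[a(t)]\,dt,\tag{4}$$
$$\psi(\tau)=\gamma'(s)[a(\tau)]+\frac12\int\gamma''(s)[a(t),a(t+\tau)]\,dt.\tag{5}$$
When $r=1$, the directions $\nu=\pm1$ give the same values, and the subscript is dropped.

Put $P(t)=e^TS^{-1}z(t)$, so that $\mathcal K=KP$ is the equivalent kernel. Then $\kappa=\alpha_1\mathcal K(0)+\alpha_2\int\mathcal K^2$, the known first-order constant. For $T=\mathrm{tr}(\mathbf S_h)$, (5) reads
$$\psi(\tau)=K(0)\Big\{\int\mathcal K(t)\,z(t)^TS^{-1}z(t+\tau)\,\mathcal K(t+\tau)\,dt-K(\tau)P^2(\tau)\Big\}.\tag{6}$$

The next identities show when $\phi_\nu$ and $\psi$ are nonzero.

**Proposition 1.** Under condition (C2) of the Appendix, $\phi_\nu$ is continuous, and
$$\phi_\nu(0)=\kappa,\qquad \int\tau_1^2\,\psi(\tau)\,d\tau=(-1)^p\lambda.$$
For $T=\mathrm{tr}(\mathbf S_h)$, both $\kappa$ and $\lambda$ are positive.

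For $r=1$, $\lambda=\alpha_1\underline{\mathcal K}(0)+\alpha_2\ell_2(K)$ in the notation of Zhang (2003, table 1). That table shows $\kappa>0$ and $\lambda>0$ for all three DFs with the Epanechnikov, biweight, and triweight kernels and $0\le p\le5$.

### 2.2 Degrees of Freedom Under Random Design

**Theorem 1.** Assume condition (A), with $\Omega=[u_0,u_1]$, and let $h\to0$ and $nh\to\infty$. Put $\sigma_n^2=(nh)^{-1}+(n^2h^3)^{-1}$.

(a) $E(T)=T^\circ+O(h+n^{-2}h^{-3})$, where
$$T^\circ=\frac{\kappa|\Omega|}{h}+2b+\frac{\psi(0)}{nh^2}\int_\Omega\frac{du}{f(u)}.\tag{7}$$

(b) $\mathrm{var}(T)=V_n+O[\sigma_n^2\{h+(nh)^{-1/2}\}]$, where
$$V_n=\frac1{nh}\Big\{\frac1{f(u_0)}+\frac1{f(u_1)}\Big\}\int_0^2\phi^2+\frac2{n^2h^3}\int\psi^2\int_\Omega\frac{du}{f^2(u)}.\tag{8}$$

(c) If $\kappa\lambda\ne0$, then $V_n\asymp\sigma_n^2$ and, with $\Phi$ the standard normal distribution function,
$$\sup_x\big|\Pr\{T-E(T)\le xV_n^{1/2}\}-\Phi(x)\big|=O\big[\{h+(nh)^{-1}\}^{1/5}\big].$$

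Parts (a) and (b) imply the first-order theorem, with $o_P(1)$ replaced by $O_P\{h+(nh)^{-1}\}$. In part (c), the fluctuation comes from observations within $2h$ of the endpoints if $nh^2\to\infty$. It comes from close pairs throughout $\Omega$ if $nh^2\to0$. When $nh^3\to0$ and $n^2h^3\to\infty$, the remainder in (a) is $o(\sigma_n)$, so the normal limit also holds with centering at $T^\circ$.

For $\mathrm{tr}(\mathbf S_h)$, (6) gives
$$\psi(0)=K(0)\int\mathcal K^2(t)\,z(t)^TS^{-1}z(t)\,dt-\mathcal K^2(0).$$
The negative part reflects the weight of an observation in its own window and is visible in (A.9) of Zhang (2003). The positive part comes from the variability of $G_i$. It has the same order and can reverse the sign.

### 2.3 Degrees of Freedom Under Fixed Design

**Theorem 2.** Assume condition (A\*), and let $h\to0$ and $nh\to\infty$. Then
$$T=\kappa|\Omega|/h+2b+O(h+n^{-1}h^{-2}).$$
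If $K'$ has a version of bounded variation, the remainder is $O(h+n^{-2}h^{-3})$.

The extra assumption holds for the three kernels named above. For them, the two designs share the intercept $2b$, and the term in $1/(nh^2)$ appears only under random design.

### 2.4 Accuracy of Calibration Formulas

**Corollary 1.** Make the assumptions of Theorem 1.

(a) If $n^2h^3\to\infty$, then $E(T-T^\circ)^2\to0$.

(b) If $\kappa\lambda\neq0$ and $T-c_n=o_P(1)$ for some nonrandom sequence $c_n$, then $n^2h^3\to\infty$.

(c) If $\kappa\lambda\psi(0)\ne0$, then $T=\kappa|\Omega|/h+2b+o_P(1)$ if and only if $nh^2\to\infty$.

Thus, when $\kappa\lambda\ne0$, formula (7) has error $o_P(1)$ whenever any nonrandom formula does.

## 3. VARYING-COEFFICIENT MODEL

Now let $Y=\beta(U)^TX+\varepsilon$, with $U\in\Omega\subset\mathbb R^r$ and $X\in\mathbb R^d$. The smoother matrix is (1) with $Z_{ij}=z(t_{ij})\otimes X_j$, and $T$ is again defined by (2). The case $d=1$, $X\equiv1$ is multivariate nonparametric regression.

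Let $(U',X')$ be an independent copy of $(U,X)$. Define $\Gamma(u)=f(u)E(XX^T\mid U=u)$ and
$$m_1(u)=f(u)\,E\{(X^T\Gamma(u)^{-1}X)^2\mid U=u\},$$
$$m_2(u)=f^2(u)\,E\{(X^T\Gamma(u)^{-1}X')^4\mid U=U'=u\}.$$
Jensen's inequality gives $m_1\ge d^2/f$ and $m_2\ge d^2/f^2$. Write $\nu(\xi)$ for the inward unit normal at $\xi\in\partial\Omega$, and $d\xi$ for surface measure, which is counting measure if $r=1$.

**Theorem 3.** Assume condition (C), and let $h\to0$ and $N=nh^r\to\infty$. Put
$$\sigma_1^2=\frac1{nh^{2r-1}},\qquad\sigma_2^2=\frac1{n^2h^{3r}},\qquad\sigma_n^2=\sigma_1^2+\sigma_2^2.$$

(a) The mean satisfies
$$E(T)=\frac{d\kappa|\Omega|}{h^r}+\frac{d}{h^{r-1}}\int_{\partial\Omega}b_{\nu(\xi)}\,d\xi+\frac{\psi(0)}{nh^{2r}}\int_\Omega m_1+O(h^{2-r}+\sigma_2^2).\tag{9}$$

(b) $\mathrm{var}(T)=V_n+O\{\sigma_n^2(h+N^{-1/2})\}$, where
$$V_n=\sigma_1^2\int_{\partial\Omega}m_1(\xi)\int_0^2\phi_{\nu(\xi)}^2(y)\,dy\,d\xi+2\sigma_2^2\int\psi^2\int_\Omega m_2.\tag{10}$$

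(c) If $\kappa\lambda\ne0$, then $V_n\asymp\sigma_n^2$ and
$$\sup_x\big|\Pr\{T-E(T)\le xV_n^{1/2}\}-\Phi(x)\big|=O\{(h+N^{-1})^{1/5}\}.$$

If $X$ given $U$ is centered normal, then $m_1=d(d+2)/f$ and $m_2=3d(d+2)/f^2$. The third term of (9) is then quadratic in $d$, whereas the first two are linear.

## 4. MODEL ASSESSMENT

Let $r=1$ and $T=\mathrm{tr}(2\mathbf S_h-\mathbf S_h^T\mathbf S_h)$. The generalized likelihood ratio statistic of Fan, Zhang, and Zhang (2001) is centered at a multiple of $d\kappa|\Omega|/h$ and has standard deviation of order $h^{-1/2}$. Zhang (2003, eq. 58) substituted $T$ for $d\kappa|\Omega|/h$. The two centerings are interchangeable when they differ by $o_P(h^{-1/2})$, which a first-order statement does not ensure.

**Corollary 2.** Under the assumptions of Theorem 3 with $r=1$,
$$h^{1/2}\Big(T-\frac{d\kappa|\Omega|}h\Big)=\frac{\psi(0)\int_\Omega m_1+o(1)}{nh^{3/2}}+o_P(1).$$
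The left side is $o_P(1)$ if $nh^{3/2}\to\infty$. When $\psi(0)\ne0$, this condition is also necessary.

## 5. NUMERICAL COMPARISON

Take $r=1$, the Epanechnikov kernel, and $T=\mathrm{tr}(\mathbf S_h)$. For $p=0$, $2b=\frac43\log2-\frac12\approx.424$ and $\psi(0)=-9/80$. For $p=1$,
$$\gamma(s_y)=\frac{48(2-4y+6y^2-3y^3)}{(1+y)^4(19-18y+3y^2)},\qquad0\le y\le1,$$
so $2b\approx1.476$. Also $\psi(0)=117/560$, and numerical evaluation gives $\int_0^2\phi^2\approx.039$ and $2\int\psi^2\approx.0517$.

The fixed-design intercepts fitted by Zhang (2003) were $.45$ for $p=0$ and $1.45$ for $p=1$. The fitted random-design slope factors were $.99$ and $1.03$, in agreement with the two signs of $\psi(0)$.

Table 1 compares (7) and (8), which contain no fitted constants, with simulation results from Zhang (2003, table 4). The means agree closely. The asymptotic variance is too low at the smallest values of $nh$ and becomes more accurate as $nh$ grows.

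*Table 1. Mean and Variance of $\mathrm{tr}(\mathbf S_h)$ for the Local Linear Fit Under Uniform Design on $[0,1]$*

| $n$ | $h$ | Simulated mean | Formula (7) | Empirical formula | Simulated variance (%) | Formula (8) (%) |
|---|---|---|---|---|---|---|
| 400 | .0250 | 32.41 | 32.31 | 32.28 | 6.44 | 2.8 |
| 400 | .0482 | 17.24 | 17.26 | 17.37 | .85 | .69 |
| 400 | .0930 | 9.59 | 9.60 | 9.63 | .34 | .25 |
| 400 | .1793 | 5.67 | 5.68 | 5.62 | .13 | .11 |
| 1,000 | .0250 | 31.83 | 31.81 | 32.23 | 1.01 | .64 |
| 1,000 | .0482 | 17.13 | 17.13 | 17.34 | .20 | .21 |
| 1,000 | .0930 | 9.56 | 9.56 | 9.61 | .10 | .09 |
| 1,000 | .1793 | 5.66 | 5.67 | 5.61 | .04 | .04 |

NOTE: Simulated values are based on 100 samples. The empirical formula is (33) of Zhang (2003), with its recommended constants.

## 6. DISCUSSION

Several restrictions remain. Formulas (7) and (8) involve $f$, and the effect of estimating it is not studied. The bandwidth is nonrandom. For $\mathrm{tr}(\mathbf S_h^T\mathbf S_h)$ and $\mathrm{tr}(2\mathbf S_h-\mathbf S_h^T\mathbf S_h)$, the normal limit requires checking $\kappa\lambda\ne0$ for the kernel in use. The exponent $1/5$ comes from a general martingale bound and is not claimed to be optimal. Theorem 3 asks more of the moments of $X$ than its first-order counterpart does, and it excludes discrete smoothing variables and domains with corners.

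## APPENDIX: PROOFS OF MAIN RESULTS

### Condition (C)

The pairs $(U_i,X_i)$ are independent copies of $(U,X)$, and the following hold.

(C1) The support $\Omega$ of $U$ is the closure of a bounded open set with $C^2$ boundary (a finite union of disjoint compact intervals if $r=1$). On $\Omega$, the density $f$ is Lipschitz and positive.

(C2) $K$ is a Lipschitz probability density on $\mathbb R^r$ with $K(-t)=K(t)$ and $K(0)>0$. It vanishes outside the unit ball. (Any bounded support can be reduced to this case by rescaling $h$.)

(C3) $E(XX^T\mid U=u)$ is positive definite for each $u\in\Omega$. The conditional moments of $X$ of orders 2 and 4 are Lipschitz in $u$, and $\sup_uE(|X|^k\mid U=u)<\infty$ for every $k$.

### Conditions (A) and (A\*)

Condition (A) is condition (C) with $r=d=1$, $X\equiv1$, and $\Omega$ an interval. Condition (A\*) is the same, except that $U_i=F^{-1}\{(i-.5)/n\}$, where $F$ is the distribution function of $f$.

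### Proof of Proposition 1

Because $K>0$ near 0, the first component of $s_{\nu,y}$ is positive definite, uniformly in $\nu$ and $y\ge0$. Continuity of $\phi_\nu$ then follows by dominated convergence.

The map $y\mapsto s_{\nu,y}$ is Lipschitz, and its derivative is the integral of $a$ over the hyperplane $t\cdot\nu=-y$. By Fubini's theorem, the integral in (4) at $y=0$ equals
$$\int_0^1\frac{d}{dy}\gamma(s_{\nu,y})\,dy=\kappa-\gamma(s_{\nu,0}).$$
Hence $\phi_\nu(0)=\kappa$.

For small $|\epsilon|$, let $\gamma_\epsilon(B,B^*)=e^T(B-\epsilon B^*)^{-1}e$. Then $\gamma=\alpha_1K(0)\gamma_0+\alpha_2\,\partial_\epsilon\gamma_\epsilon|_{\epsilon=0}$. Both sides of the second identity are linear in $\gamma$, so it suffices to prove it for $\gamma_\epsilon$ and differentiate in $\epsilon$.

Work in $L^2(K_\epsilon\,dt)$, where $K_\epsilon=K-\epsilon K^2$. Let $\Pi$ be the projection onto polynomials of degree at most $p$. Its kernel is $\Pi(t,t')=z(t)^T(S-\epsilon S^*)^{-1}z(t')$. The polynomial $P_\epsilon=\Pi(0,\cdot)$ is even and satisfies $\langle P_\epsilon,q\rangle=q(0)$ whenever $\deg q\le p$. Differentiation gives
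$$\gamma_\epsilon'(s)[a(t)]=-K_\epsilon(t)P_\epsilon^2(t),$$
$$\tfrac12\gamma_\epsilon''(s)[a(t),a(t')]=(K_\epsilon P_\epsilon)(t)\,\Pi(t,t')\,(K_\epsilon P_\epsilon)(t').$$
The corresponding $\lambda$ is therefore $\|t_1P_\epsilon\|^2$. Expanding $(t_1'-t_1)^2$ and using $\Pi P_\epsilon=P_\epsilon$ yields
$$\int\tau_1^2\psi(\tau)\,d\tau=\|t_1P_\epsilon\|^2-2\|\Pi(t_1P_\epsilon)\|^2.$$

If $p$ is odd, then $\deg P_\epsilon\le p-1$, so $\Pi(t_1P_\epsilon)=t_1P_\epsilon$. If $p$ is even, then $t_1P_\epsilon$ is orthogonal to even monomials by parity. It is also orthogonal to each odd monomial $q$ of degree at most $p-1$, because $\langle P_\epsilon,t_1q\rangle=0$. Thus $\Pi(t_1P_\epsilon)=0$, and the identity holds in both cases.

For $\mathrm{tr}(\mathbf S_h)$, $\kappa=K(0)e^TS^{-1}e>0$ and $\lambda=K(0)\int t_1^2KP^2>0$. The argument also shows that $\gamma'(s)[a(t)]$ is always even in $t$. ∎

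### Proof of Theorems 1 and 3

Theorem 1 is the special case of Theorem 3 with $m_1=1/f$ and $m_2=1/f^2$, so only Theorem 3 needs proof. Throughout, $h$ is small and $N\ge1$. Constants $C$ and $O(\cdot)$ terms are uniform in $n$, $h$, and all arguments.

Write $W_i=(U_i,X_i)$, with law $\mu$ and empirical measure $\mu_n$. For $w=(v,x)$, let
$$\Lambda(w)=1+|x|^2,\qquad\Lambda_u(w)=\Lambda(w)I(|v-u|\le2h).$$
By (C1) and (C3),
$$E\Lambda_u^k(W)\le C_kh^r,\qquad k\ge1.\tag{A.1}$$

Kronecker products act on both members of a pair. Define
$$A_u(w)=h^{-r}a\{(v-u)/h\}\otimes xx^T,\qquad M(u)=\int A_u\,d\mu,\qquad\widehat M(u)=\int A_u\,d\mu_n,$$
$$g(G,G^*)=(e\otimes I_d)^T\{\alpha_1K(0)G^++\alpha_2G^+G^*G^+\}(e\otimes I_d).$$
Then (1) gives
$$T=N^{-1}\sum_iX_i^Tg\{\widehat M(U_i)\}X_i=h^{-r}\int x^Tg\{\widehat M(v)\}x\,d\mu_n.\tag{A.2}$$

Let $B$ be a pair with positive definite first member, and let $\Gamma$ be positive definite. For pairs $c,c'$ and symmetric $d\times d$ matrices $\Xi,\Xi'$,
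$$\begin{aligned}g(B\otimes\Gamma)&=\gamma(B)\,\Gamma^{-1},\\ g'(B\otimes\Gamma)[c\otimes\Xi]&=\gamma'(B)[c]\,\Gamma^{-1}\Xi\Gamma^{-1},\\ \mathrm{tr}\{\Gamma g''(B\otimes\Gamma)[c\otimes\Xi,c'\otimes\Xi']\}&=\gamma''(B)[c,c']\,\mathrm{tr}(\Gamma^{-1}\Xi\Gamma^{-1}\Xi').\end{aligned}\tag{A.3}$$
Indeed, each term of a derivative of $g$ is a product in which $G^{-1}$ alternates with $G^*$ or a direction. In the second Kronecker factor, each $\Gamma$ coming from $G^*$ cancels an adjacent $\Gamma^{-1}$. The two orders of $\Xi$ and $\Xi'$ give the same trace.

Both $g$ and $\gamma$ are homogeneous of degree $-1$. At pairs with positive definite first member, it follows that
$$g(M)+g'(M)[M]=0,\qquad\gamma(s)+\gamma'(s)[s]=0.\tag{A.4}$$

The proof uses three lemmas. The first controls windows in which $G_i$ is singular or nearly so.

**Lemma A.1.** $|X_i^Tg\{\widehat M(U_i)\}X_i|\le CN$. The bound persists if summands other than the $i$th are deleted from $\widehat M$.

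*Proof.* Put $\ell=Z_{ii}^TG_i^+Z_{ii}$. Because $G_i\succeq K(0)Z_{ii}Z_{ii}^T$,
$$\ell=Z_{ii}^TG_i^+G_iG_i^+Z_{ii}\ge K(0)\ell^2.$$
Hence $0\le\mathbf S_h(i,i)=K(0)\ell\le1$ and $\sum_j\mathbf S_h(i,j)^2\le\ell\sup K\le\sup K/K(0)$. Deleting other observations does not affect this argument. (Compare Zhang 2003, lemma A.1, which assumes that $K$ has its mode at 0.) ∎

Let $\omega(u)$ be the signed distance from $u$ to $\partial\Omega$, positive inside. It is $C^2$ near $\partial\Omega$ (Gilbarg and Trudinger 1983, lemma 14.16). Every $v$ with $0\le\omega(v)\le2h$ is uniquely of the form $v=\xi+yh\nu$, where $\xi\in\partial\Omega$, $\nu=\nu(\xi)$, and $0\le y\le2$. In these coordinates,
$$dv=h\{1+O(h)\}\,dy\,d\xi,\qquad\omega(v+ht)=h(y+t\cdot\nu)+O(h^2)\quad(|t|\le2).\tag{A.5}$$

**Lemma A.2.** If $\omega(u)\ge h$, then $M(u)=s\otimes\Gamma(u)+O(h)$. If $v=\xi+yh\nu$ with $0\le y\le2$, and $v-ht\in\Omega$ with $|t|\le1$, then
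$$M(v-ht)=s_{\nu,(y-t\cdot\nu)_+}\otimes\Gamma(\xi)+O(h).$$

*Proof.* The function $\Gamma$ is Lipschitz on $\Omega$, and
$$M(u)=\int a(t')\otimes\Gamma(u+ht')\,I(u+ht'\in\Omega)\,dt'.$$
This proves the first claim. For $u=v-ht$, (A.5) shows that the indicator equals $I\{t'\cdot\nu\ge-(y-t\cdot\nu)\}$ outside a slab of width $O(h)$. It also shows that $y-t\cdot\nu\ge-Ch$, so taking the positive part costs $O(h)$. ∎

Consequently, for some $\eta>0$, all $M(u)$ and $s_{\nu,y}\otimes\Gamma(u)$ with $u\in\Omega$ lie in a fixed compact convex set of pairs with $G\succeq2\eta I$. On the $\eta$-neighborhood of this set, $g$ is smooth with bounded derivatives.

**Lemma A.3.** Let $\zeta_m=n^{-1}\sum_{j\le m}\delta_{W_j}-\mu$, where $n-3\le m\le n$. Suppose that $|H(w_1,\dots,w_k)|\le\prod_l\Lambda_u(w_l)$. Then, for every even $q$,
$$\Big|E\int H\,d\zeta_m^{\otimes k}\Big|\le C_kh^{rk}N^{-\lceil k/2\rceil},\qquad\Big\|\int H\,d\zeta_m^{\otimes k}\Big\|_q\le C_{k,q}h^{rk}N^{-k/2}.$$

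*Proof.* Write $n\zeta_m$ as a sum of $n$ measures, the $j$th being $\delta_{W_j}-\mu$ for $j\le m$ and $-\mu$ otherwise. Expand the product. A term has mean zero if some index $j\le m$ occurs exactly once. Any other term has $\ell\le\lfloor k/2\rfloor$ distinct indices not exceeding $m$. There are $O(n^\ell)$ such terms, and by (A.1) and independence each has expectation $O(h^{r\ell})$. The total is $O(n^{-k}N^{\lfloor k/2\rfloor})$, which is the first bound. Applying it to $H^{\otimes q}$ gives the second. ∎

*Step 1: Decomposition.* Put $\zeta=\mu_n-\mu$ and $\Delta=\widehat M-M$. Expand
$$g\{\widehat M(v)\}=g_0(v)+g_1(v)+g_2(v)+\rho\{v,\Delta(v)\},$$
where $g_0=g(M)$, $g_1=g'(M)[\Delta]$, $g_2=\frac12g''(M)[\Delta,\Delta]$, and $\rho$ is the exact Taylor remainder. By (A.2), $T=D_h+L+Q+R_1+R_2$, with
$$D_h=h^{-r}\int x^Tg_0x\,d\mu,$$
$$L=h^{-r}\Big(\int x^Tg_0x\,d\zeta+\int x^Tg_1x\,d\mu\Big),\qquad Q=h^{-r}\Big(\int x^Tg_1x\,d\zeta+\int x^Tg_2x\,d\mu\Big),$$
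$$R_1=h^{-r}\int x^Tg_2x\,d\zeta,\qquad R_2=N^{-1}\sum_i\rho_i,\qquad\rho_i=X_i^T\rho\{U_i,\Delta(U_i)\}X_i.$$

*Step 2: The nonrandom term.* Note that $h^rD_h=\int_\Omega\mathrm{tr}[\Gamma(u)g\{M(u)\}]\,du$. By Lemma A.2, (A.3), and (A.5), the layer $\{0\le\omega<h\}$ contributes
$$dh\int_{\partial\Omega}b_{\nu(\xi)}\,d\xi+O(h^2)$$
to $h^rD_h-d\kappa|\Omega|$.

Let $\Omega_h=\{\omega\ge h\}$, and let $l=\log\det\Gamma$, a Lipschitz function. For $u\in\Omega_h$, Taylor's theorem and (A.3) give
$$\begin{aligned}\mathrm{tr}[\Gamma(u)g\{M(u)\}]-d\kappa&=\int\gamma'(s)[a(t)]\,\mathrm{tr}[\Gamma(u)^{-1}\{\Gamma(u+ht)-\Gamma(u)\}]\,dt+O(h^2)\\&=\int\gamma'(s)[a(t)]\,k_t(u)\,dt+O(h^2),\end{aligned}$$
where $k_t(u)=l(u+ht)-l(u)=O(h)$. Since $\gamma'(s)[a(t)]$ is even, $k_t(u)$ can be replaced by
$$\{k_t(u)+k_{-t}(u)\}/2=\{k_t(u)-k_t(u-ht)\}/2.$$
The sets $\Omega_h$ and $\Omega_h-ht$ both lie in $\Omega$ and contain $\Omega_{2h}$, so they differ by a set of volume $O(h)$. Hence $\int_{\Omega_h}\{k_t(u)-k_t(u-ht)\}\,du=O(h^2)$. This proves
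$$D_h=d\kappa|\Omega|h^{-r}+dh^{1-r}\int_{\partial\Omega}b_{\nu(\xi)}\,d\xi+O(h^{2-r}).\tag{A.6}$$

*Step 3: The remainders.* This step shows that
$$E(R_k)=O(\sigma_2^2),\qquad\mathrm{var}(R_k)=O(\sigma_2^2/N),\qquad k=1,2.\tag{A.7}$$
For a symmetric statistic $F$ and any statistic $F^-$ not involving $W_n$, the Efron–Stein inequality gives $\mathrm{var}(F)\le nE(F-F^-)^2$. Now $\sigma_2^2=h^{-r}N^{-2}$ and $\sigma_2^2/N=nN^{-4}$. For the variances it therefore suffices to find $R_k^-$ with $\|R_k-R_k^-\|_2=O(N^{-2})$.

First, $R_1=\int H\,d\zeta^{\otimes3}$, where
$$H(w,w',w'')=\tfrac12h^{-r}x^Tg''\{M(v)\}[A_v(w'),A_v(w'')]x.$$
This kernel is bounded by $Ch^{-3r}\Lambda(w)\Lambda(w')\Lambda(w'')$ and vanishes unless $v'$ and $v''$ are within $h$ of $v$. Partition the range of $v$ into $O(h^{-r})$ cells of diameter at most $h$. Lemma A.3, applied to each cell, gives $E(R_1)=O(h^{-r}N^{-2})$.

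Let $R_1^-=\int H\,d\zeta_{n-1}^{\otimes3}$. Because $\zeta=\zeta_{n-1}+n^{-1}\delta_{W_n}$, the difference $R_1-R_1^-$ is a sum of seven terms, each with $j\ge1$ arguments fixed at $W_n$. Given $W_n$, Lemma A.3 bounds the $L^2$ norm of such a term by
$$C\Lambda^j(W_n)\,n^{-j}h^{-3r}h^{r(3-j)}N^{-(3-j)/2}\le C\Lambda^3(W_n)N^{-2}.$$
This proves (A.7) for $R_1$.

For $R_2$, put $\Delta^-(u)=\int A_u\,d\zeta_{n-1}$. For $i<n$, define $\rho_i^-$ as $\rho_i$ with $\Delta^-$ in place of $\Delta$, and let $R_2^-=N^{-1}\sum_{i<n}\rho_i^-$. Set
$$\mathcal G=\sigma(W_1,W_2,W_n),\quad\Lambda_*=\Lambda(W_1)+\Lambda(W_2)+\Lambda(W_n),\quad\theta_i=|\Delta(U_i)|+|\Delta^-(U_i)|.$$
Fix $i\in\{1,2,n\}$ and condition on $\mathcal G$. Each of $\Delta(U_i)$ and $\Delta^-(U_i)$ is then a fixed term of size $O(\Lambda_*/N)$ plus the integral of $A_{U_i}$ against a copy of $\zeta_{n-3}$. By Lemma A.3,
$$E(\theta_i^q\mid\mathcal G)\le C_q\Lambda_*^qN^{-q/2}.\tag{A.8}$$
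The same lemma shows that any product of three coordinates of $\Delta(U_i)$ has conditional mean $O(\Lambda_*^3N^{-2})$.

When $\theta_i\le\eta$, Taylor's theorem applies, and for $i<n$ one has $|\Delta(U_i)-\Delta^-(U_i)|\le C\Lambda_*/N$. When $\theta_i>\eta$, Lemma A.1 bounds $|\rho_i|$, and also $|\rho_i^-|$ for $i<n$, by
$$CN+C\Lambda_*(1+\theta_i^2)\le CN\Lambda_*\theta_i^6.$$
Combining the two cases gives
$$\Big|\rho_i-\tfrac16X_i^Tg'''\{M(U_i)\}[\Delta(U_i),\Delta(U_i),\Delta(U_i)]X_i\Big|\le C\Lambda_*(\theta_i^4+N\theta_i^6),$$
$$|\rho_i-\rho_i^-|\le C\Lambda_*^2(\theta_i^2/N+N\theta_i^6)\,I(|U_i-U_n|\le h),\qquad i=1,2.$$

The first bound, (A.8), and the estimate for triple products give $E(\rho_1)=O(N^{-2})$ and $\|\rho_n\|_2=O(N^{-3/2})$. Thus $E(R_2)=O(h^{-r}N^{-2})$. The second bound gives
$$E\{(\rho_i-\rho_i^-)^2\mid\mathcal G\}\le C\Lambda_*^{16}N^{-4}I(|U_i-U_n|\le h),\qquad i=1,2.$$
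Exchangeability, the conditional Cauchy–Schwarz inequality, and (A.1) now yield
$$E\Big\{\sum_{i<n}(\rho_i-\rho_i^-)\Big\}^2\le CN^{-4}(nh^r+n^2h^{2r})=O(N^{-2}).$$
Hence $\|R_2-R_2^-\|_2\le CN^{-1}(N^{-3/2}+N^{-1})=O(N^{-2})$, and (A.7) is proved.

*Step 4: The linear term.* By Fubini's theorem, $L=\int\phi_h\,d\zeta$, where
$$h^r\phi_h(w)=x^Tg\{M(v)\}x+\int_{v-ht\in\Omega}\mathrm{tr}\big(\Gamma(v-ht)\,g'\{M(v-ht)\}[a(t)\otimes xx^T]\big)\,dt.$$
By (A.4),
$$E\phi_h(W)=h^{-r}\int_\Omega\mathrm{tr}\big(\Gamma\{g(M)+g'(M)[M]\}\big)=0,$$
so $L=n^{-1}\sum_i\phi_h(W_i)$. Lemma A.2 and (A.3)–(A.5) give
$$h^r\phi_h(w)=\begin{cases}O(h|x|^2),&\omega(v)\ge2h,\\ \phi_\nu(y)\,x^T\Gamma(\xi)^{-1}x+O(h|x|^2),&v=\xi+yh\nu,\ 0\le y\le2.\end{cases}$$
Integrating with (A.5) and (C3),
$$E\phi_h^2=h^{1-2r}\Big\{\int_{\partial\Omega}m_1(\xi)\int_0^2\phi_{\nu(\xi)}^2\,dy\,d\xi+O(h)\Big\},\qquad E\phi_h^4=O(h^{1-4r}).\tag{A.9}$$

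*Step 5: The quadratic term.* Similarly, $Q=\int\psi_h\,d\zeta^{\otimes2}$, where
$$\begin{aligned}2h^r\psi_h(w,w')={}&x^Tg'\{M(v)\}[A_v(w')]x+x'^Tg'\{M(v')\}[A_{v'}(w)]x'\\&+\int_\Omega\mathrm{tr}\big(\Gamma(u)g''\{M(u)\}[A_u(w),A_u(w')]\big)\,du.\end{aligned}$$
This symmetric kernel is bounded by $Ch^{-2r}\Lambda(w)\Lambda(w')I(|v-v'|\le2h)$. Suppose that $\omega(v)\ge3h$ and $|v-v'|\le2h$. Substituting $u=v-ht$, and using Lemma A.2, (A.3), and the evenness of $\gamma'(s)[a(\cdot)]$, gives
$$h^{2r}\psi_h(w,w')=\psi\{(v'-v)/h\}\{x^T\Gamma(v)^{-1}x'\}^2+O(h|x|^2|x'|^2).$$
The excluded values of $v$ have volume $O(h)$. Hence, for independent $W$ and $W'$,
$$E\psi_h(W,W)=h^{-2r}\Big\{\psi(0)\int_\Omega m_1+O(h)\Big\},$$
$$E\psi_h^2(W,W')=h^{-3r}\Big\{\int\psi^2\int_\Omega m_2+O(h)\Big\}.\tag{A.10}$$

Center the kernel in both arguments:
$$\bar\psi(w,w')=\psi_h(w,w')-E\psi_h(w,W)-E\psi_h(W,w')+E\psi_h(W,W').$$
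Since $|E\psi_h(w,W)|\le Ch^{-r}\Lambda(w)$, both formulas in (A.10) hold for $\bar\psi$ as well. Moreover,
$$\int|\bar\psi(w,w')|^k\Lambda(w')\,\mu(dw')\le C_k\Lambda^k(w)\,h^{r-2rk},\qquad k\ge1.\tag{A.11}$$
Now $Q=Q_0+Q_1$, with
$$Q_0=n^{-2}\sum_i\bar\psi(W_i,W_i),\qquad Q_1=2n^{-2}\sum_{i<j}\bar\psi(W_i,W_j).$$
The diagonal part satisfies
$$E(Q_0)=\frac{\psi(0)}{nh^{2r}}\int_\Omega m_1+O(\sigma_1^2),\qquad\mathrm{var}(Q_0)=O(n^{-3}h^{-4r})=O(\sigma_2^2/N).\tag{A.12}$$

Both $L$ and $Q_1$ have mean zero, and $2\sigma_1^2\le h^{2-r}+\sigma_2^2$. Part (a) follows from (A.6), (A.7), and (A.12).

The variables $L$ and $Q_1$ are uncorrelated, and $\mathrm{var}(Q_1)=2(n-1)n^{-3}E\bar\psi^2(W,W')$. By (A.9), (A.10), and $1/n\le h$,
$$\bar V:=\mathrm{var}(L+Q_1)=V_n+O(h\sigma_n^2).$$
By (A.7) and (A.12),
$$T-E(T)=L+Q_1+R,\qquad E(R^2)=O(\sigma_n^2/N).\tag{A.13}$$
Part (b) follows from the Cauchy–Schwarz inequality.

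*Step 6: The normal limit.* If $\kappa\lambda\neq0$, Proposition 1 shows that the coefficients of $\sigma_1^2$ and $\sigma_2^2$ in (10) are positive. Hence $V_n\asymp\sigma_n^2$ and $\bar V/V_n=1+O(h)$.

Write $L+Q_1=\sum_jJ_j$, with martingale differences
$$J_j=n^{-1}\phi_h(W_j)+2n^{-2}\sum_{i<j}\bar\psi(W_i,W_j).$$
Let $\widehat V=\sum_jE(J_j^2\mid W_1,\dots,W_{j-1})$, so that $E\widehat V=\bar V$. For martingale differences with finite fourth moments, the theorem of Heyde and Brown (1970) states that
$$\sup_x\Big|\Pr\Big(\sum_jJ_j\le x\bar V^{1/2}\Big)-\Phi(x)\Big|\le C\Big[\bar V^{-2}\Big\{\sum_jEJ_j^4+\mathrm{var}(\widehat V)\Big\}\Big]^{1/5},\tag{A.14}$$
with an absolute constant $C$.

Given $W_j$, the terms $\bar\psi(W_i,W_j)$, $i<j$, are independent and centered. So (A.9) and (A.11) give
$$\sum_jEJ_j^4\le C\{n^{-3}h^{1-4r}+n^{-7}(nh^{-7r}+n^2h^{-6r})\}\le C\Big(\frac{\sigma_1^4}{nh}+\frac{\sigma_2^4}n\Big).$$

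Let $\Psi$ be the operator on $L^2(\mu)$ with kernel $\bar\psi$. Schur's test and (A.11) with $k=1$ give $\|\Psi\|\le Ch^{-r}$. Put $\chi=\Psi\phi_h$ and $\Theta(w,w')=E\{\bar\psi(w,W)\bar\psi(w',W)\}$, the kernel of $\Psi^2$. Then
$$E\chi^2\le Ch^{1-4r},\qquad E\Theta^2(W,W)\le Ch^{-6r},$$
$$E\Theta^2(W,W')\le\|\Psi\|^2E\bar\psi^2(W,W')\le Ch^{-5r}.$$
Expanding the squares,
$$\widehat V=\frac{E\phi_h^2}n+\frac4{n^3}\sum_i(n-i)\chi(W_i)+\frac4{n^4}\sum_i(n-i)\Theta(W_i,W_i)+\frac8{n^4}\sum_{i<k}(n-k)\Theta(W_i,W_k).$$
Each sum has uncorrelated terms; for the last this follows from $E\Theta(w,W)=0$. Therefore
$$\mathrm{var}(\widehat V)\le C(n^{-3}h^{1-4r}+n^{-5}h^{-6r}+n^{-4}h^{-5r})=C(\sigma_1^2\sigma_2^2h^r+\sigma_2^4/n+\sigma_2^4h^r).$$

The right side of (A.14) is thus $O\{(h+N^{-1})^{1/5}\}$. By (A.13) and Chebyshev's inequality, $\Pr(|R|>N^{-1/3}\sigma_n)=O(N^{-1/3})$. Adding $R$ therefore increases the bound by $O(N^{-1/3})$. Replacing $\bar V$ by $V_n$ increases it by $O(h)$. This proves part (c). ∎

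### Proof of Theorem 2

For a Lipschitz function $H$ on $[0,1]$, integration by parts gives
$$n^{-1}\sum_jH\{(j-.5)/n\}-\int_0^1H=-\int_0^1e_n(q)H'(q)\,dq,$$
where $e_n(q)=n^{-1}\#\{j:(j-.5)/n\le q\}-q$. Here $|e_n|\le1/(2n)$. The primitive $\int_0^qe_n$ vanishes at $q=1$ and is bounded by $1/(8n^2)$. With TV denoting total variation, the quadrature error is therefore at most $\mathrm{TV}(H)/(2n)$, and also at most $\mathrm{TV}(H')/(8n^2)$.

Apply this to each coordinate of $H(q)=a[\{F^{-1}(q)-u\}/h]$. Its total variation is $O(1)$. If $K'$ has bounded variation, then
$$H'(q)=\frac{a'[\{F^{-1}(q)-u\}/h]}{hf\{F^{-1}(q)\}}$$
has total variation $O(1/h)$. Hence $\sup_u|\widehat M(u)-M(u)|$ is $O(N^{-1})$ in general and $O(N^{-2})$ under the extra assumption. By (A.2),
$$T=N^{-1}\sum_i\gamma\{M(U_i)\}+O\big(h^{-1}\sup_u|\widehat M(u)-M(u)|\big).$$

Extended by zero, $f$ has bounded variation on $\mathbb R$. So $M(u)=\int a(t)f(u+ht)\,dt$ has total variation $O(1)$, and so does $\gamma(M)$ on $\Omega$. The first quadrature bound then gives $N^{-1}\sum_i\gamma\{M(U_i)\}=D_h+O(N^{-1})$. Both claims follow from (A.6), since $N^{-1}\le n^{-1}h^{-2}$ and $2N^{-1}\le h+n^{-2}h^{-3}$. ∎

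### Proof of Corollaries 1 and 2

Corollary 1(a) follows from Theorem 1(a) and (b).

For part (b), suppose that $n^2h^3$ is bounded along a subsequence. Along it, $V_n\ge c>0$. Theorem 1(c) gives
$$\Pr(|T-c_n|\le1)\le2\Phi(c^{-1/2})-1+o(1),$$
so $T-c_n$ does not tend to 0 in probability.

For part (c), either of the two statements implies $n^2h^3\to\infty$, the first by part (b). Then $T-T^\circ=o_P(1)$ by part (a), and the last term of (7) tends to 0 exactly when $nh^2\to\infty$.

For Corollary 2, Theorem 3(b) gives $h\,\mathrm{var}(T)=O(n^{-1}+N^{-2})\to0$. Multiply (9) by $h^{1/2}$ and use $h^{1/2}\sigma_2^2=N^{-1}(nh^{3/2})^{-1}$. ∎
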